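# Self-Certified Learning from Average Stability: High-Confidence Risk Bounds for Probabilistic Networks and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian learning aims at a network that is trained and certified on the same data. Its certificate pays a Kullback–Leibler term, which can stay large even when the test error is small. Leave-one-out estimates have no such term, but their high-confidence theory asks that every example have a small effect on every prediction. Over-parameterized models do not meet this requirement.

We prove that a small effect on average is enough. If the root-mean-square influence over pairs of examples is at most $\beta$ with high probability, then with probability $1-\delta$ the leave-one-out error is within $O(\sqrt{\log(1/\delta)/n}+\beta\log(1/\delta))$ of the mean risk of the leave-one-out models. Both terms are optimal.

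We obtain two-sided, distribution-free certificates of width $\mathrm{polylog}(n/\delta)/\sqrt n$, with no held-out data and no complexity term, for three families: wide probabilistic networks trained on the PAC-Bayes objective, bagged ensembles of arbitrary networks trained by arbitrary algorithms, and nearest-neighbor rules in arbitrary metric spaces.

## 1 Introduction

A probabilistic network trained on a PAC-Bayes bound comes with a guarantee on its own test error (Dziugaite & Roy, 2017; Pérez-Ortiz et al., 2021). Huang et al. (2022) studied this procedure for wide networks, motivated by the prospect of doing without a test set. They related it to kernel ridge regression, derived a bound with leading term proportional to $Y^\top(\Theta+\lambda I)^{-1}Y/n$, and used the bound as a training-free score for hyperparameters.

The numerator of this term can grow linearly in $n$, and then the bound need not approach the risk. A test set of size $n$ determines the risk to within $\sqrt{\log(1/\delta)/n}$, whatever the model. This leads to two questions.

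**Q1:** Can the training set alone certify a wide probabilistic network about as well as a test set would, in both accuracy and confidence?

**Q2:** Is there a principle behind such a certificate that also applies outside the kernel regime?

The natural candidate is the leave-one-out error, and the difficulty is the confidence level. Variance bounds give a factor $\delta^{-1/2}$, which becomes $\sqrt{M/\delta}$ after a search over $M$ hyperparameter settings. The near-optimal bounds with a factor $\log(1/\delta)$ assume uniform stability. An over-parameterized model is not uniformly stable, since one example can change the predictions near it by a constant. However, a typical example does this to few other points. We show that this weaker property suffices. Our contributions are as follows.

- We prove an optimal tail bound for the leave-one-out error under average stability (Theorem 4.1). It follows from a new concentration inequality on arbitrary product spaces (Theorem 4.2).
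- We give a closed-form, training-free certificate for a finite-width probabilistic network. It is within $\log^2(n/\delta)/\sqrt n$ of the classification risk, up to a constant, for every data distribution (Theorem 4.6).
- We prove the same rate for the out-of-bag error of any bagged learner (Theorem 4.8), and a dimension-free bound for nearest neighbors (Theorem 4.9).
- The main proof is itself a change-of-measure argument, in which the KL divergence measures how atypical the sample is.

## 2 Related Work

**PAC-Bayesian learning.** Numerical certificates for neural networks were developed by Dziugaite & Roy (2017) and Pérez-Ortiz et al. (2021). Lamb et al. (2026) compare such certificates with validation bounds. For majority votes, the standard first- and second-order bounds multiply a loss of single members or of pairs by 2 or 4 (Masegosa et al., 2020). We use the network model of Huang et al. (2022), but none of their theorems.

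**Algorithmic stability.** Mean-square bounds for cross-validation go back to Rogers & Wagner (1978). Kale et al. (2011) and Bayle et al. (2020) develop variance bounds and limit theorems under mean-square stability.

For uniform stability $\gamma$ (Bousquet & Elisseeff, 2002), Feldman & Vondrák (2019) obtained nearly optimal tails. Bousquet et al. (2020) improved these to $\gamma\log n\log(1/\delta)+\sqrt{\log(1/\delta)/n}$ and asked whether the $\log n$ is needed. Theorem 4.1 removes it. We recall a recent preprint that does so for uniform stability, also through a two-copy reduction to the cube. We claim no priority for that special case or for its lower bound.

Earlier relaxations of uniform stability control a *single* influence, with overwhelming probability or in $L_q$ (Kutin & Niyogi, 2002; Abou-Moustafa & Szepesvári, 2019; Yuan & Li, 2023). In our applications a single influence can be of constant size with probability $1/n$. Its $L_q$ norm is then of order $n^{-1/q}$, which is too large. We average over pairs first and ask for a tail bound afterwards.

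**Kernels, ensembles and local rules.** Risk estimates for ridge-type methods are usually analyzed under random-design or universality assumptions (Jacot et al., 2020; Patil et al., 2021; Lin et al., 2026). Soloff et al. (2024) showed that bagging makes any algorithm stable on average under deletions. For nearest neighbors, the variance bound of Rogers & Wagner (1978) is dimension-free, while the exponential bounds of Devroye & Wagner (1979) and Celisse & Mary-Huard (2018) involve a constant exponential in the dimension.

**Techniques.** Lemma 4.3 is a discrete analogue of Meyer's (1984) inequality for the Gaussian divergence. Related $L_p$ estimates on the cube come from the Riesz transforms of Lust-Piquard (1998). Our proof uses a ghost sample as in Steinke & Zakynthinos (2020), random revelation of coordinates as in Montanari (2008), and the martingale energy inequality (Garsia, 1973).

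## 3 Preliminary

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Phi$ for the standard normal distribution function. The sample $S=(z_1,\dots,z_n)$, with $n\ge3$ and $z_i=(x_i,y_i)$, is i.i.d. from an arbitrary distribution $\mathcal D$. The sample $S'=(z_1',\dots,z_n')$ is an independent copy, used only in the analysis.

The samples $S^{-i}$ and $S^{-ij}$ omit the indicated points, and $T+z$ is $T$ with $z$ added. Throughout, $\delta\in(0,1)$ and all functions are measurable. Constants $C,c>0$ are absolute unless stated otherwise.

### 3.2 Over-parameterized PAC-Bayesian learning

For $|x|=1$ and $y\in\{\pm1\}$, consider
$$
f(x)=\frac1{\sqrt m}\sum_{r=1}^m v_r\,(w_r^\top x)_+,\qquad w_r\sim\mathcal N(\mu_r+h_r,\sigma_0^2I)\ \text{ independently}.
$$
Let $Q_h$ be the law of the weights, so that $Q_0$ is the prior. As in the kernel ridge analysis of Huang et al., only the means are trained. We use a symmetric initialization, chosen independently of the data: the pairs $(\mu_r,v_r)$ come in groups of four of the form $(\pm\mu,\pm1)$. The objective is
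$$
\mathcal B(h)=\frac1n\sum_{i=1}^n\mathbb E_{Q_h}(y_i-f(x_i))^2+2\lambda\sigma_0^2\,\frac{\mathrm{KL}(Q_h\|Q_0)}n. \tag{1}
$$
Its second term equals $\lambda|h|^2/n$. The quantity to certify is the Gibbs classification risk $R_{\mathcal D}(Q_h)=\mathbb P(yf(x)\le0)$, where $(x,y)\sim\mathcal D$ and $f\sim Q_h$.

### 3.3 Leave-one-out error and average stability

A *learner* is a function $L(T;z)\in[0,1]$, symmetric in $T$. It gives the loss at $z$ after training on $T$. Define
$$
R(T)=\mathbb E_{z\sim\mathcal D}L(T;z),\qquad \widehat R_{\rm loo}=\frac1n\sum_{i=1}^nL(S^{-i};z_i).
$$

**Definition 3.1 (Average influence).** The random variable $\beta(S,S')\ge0$ is given by
$$
\beta(S,S')^2=\frac1{n^2}\sum_{i\ne j}\ \sum_{z\in\{z_i,z_i'\}}\ \sum_{\tilde z\in\{z_j,z_j'\}}\Big(L(S^{-ij}+\tilde z;z)-L(S^{-ij};z)\Big)^2 .
$$

Uniform stability $\gamma$ means that adding any point changes any loss by at most $\gamma$. It implies $\beta(S,S')\le2\gamma$. But $\beta(S,S')=O(n^{-1/2})$ also allows order $n$ of the differences to be of constant size.

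## 4 Theoretical Results

### 4.1 Concentration analysis

**Theorem 4.1 (Average stability suffices).** Let $\beta>0$ and suppose that $\mathbb P(\beta(S,S')>\beta)\le\delta/n^2$. Then with probability at least $1-\delta$,
$$
\Big|\widehat R_{\rm loo}-\frac1n\sum_{i=1}^nR(S^{-i})\Big|\le\sqrt{\frac{2\log(2/\delta)}n}+32\,\beta\log\frac{2e}\delta+\frac{56}n .
$$

In each application we will replace the averaged risk by the risk $R(S)$ of the model trained on all the data. Under uniform stability this costs $\gamma$, as does replacing $\widehat R_{\rm loo}$ by the training error. The generalization gap is then $O(\gamma\log(2/\delta)+\sqrt{\log(2/\delta)/n})$.

The theorem is a case of the following inequality, which needs neither symmetry nor identical distributions. All proofs are in the appendix.

**Theorem 4.2 (Concentration on product spaces).** Let $Z=(Z_1,\dots,Z_n)$ have independent coordinates, and let $Z'$ be an independent copy. Let $Z^{(i)}$ and $Z^{(ij)}$ take the indicated coordinates from $Z'$, and let $\mathbb E_i$ integrate out $Z_i$. For functions $g_1,\dots,g_n$ with values in $[0,1]$, put
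$$
V^2=\sum_{i\ne j}\big(g_i(Z)-g_i(Z^{(i)})-g_i(Z^{(j)})+g_i(Z^{(ij)})\big)^2 .
$$
For every $v>0$, with probability at least $1-\delta$,
$$
\sum_{i=1}^n\big(g_i-\mathbb E_ig_i\big)(Z)\le\sqrt{2n\log(1/\delta)}+16\,v\log\frac e\delta+\frac{14n}\delta\,\mathbb E(V-v)_+ .
$$

We reduce this to a statement on the cube $\{\pm1\}^n$ with uniform measure $\mu$. Let $\partial_ju$ be half the difference between the values of $u$ at $\varepsilon_j=1$ and $\varepsilon_j=-1$.

**Lemma 4.3 (Change of measure on the cube).** Suppose $u_i:\{\pm1\}^n\to\mathbb R$ does not depend on $\varepsilon_i$, and let $A_{ij}=\partial_ju_i$. For every $b>0$ and every probability measure $\nu$, with $H=\mathrm{KL}(\nu\|\mu)$,
$$
\mathbb E_\nu\sum_i\varepsilon_iu_i\le|\mathbb E_\mu u|\sqrt{2H}+31\,b\,(H+1)+28n\Big\|\frac{d\nu}{d\mu}\Big\|_\infty\mathbb E_\mu\big(\|A\|_F-b\big)_+ .
$$

The proof reveals the coordinates in random order. The entropy $H$ bounds both the conditional means of the coordinates and their conditional correlations. Treating each scale of the revelation separately would lose a logarithmic factor. Instead we take differences between consecutive scales, which form a bounded martingale.

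The first term of Theorem 4.1 is needed even for a learner that ignores the data. The second is needed as well.

**Proposition 4.4 (Optimality).** Let $n\ge C$, $0<\gamma\le1/8$ and $e^{-cn}\le\delta\le c$. There are a distribution and a learner with $\beta(S,S')\le2\gamma$ and $R\equiv1/2$ such that, with probability at least $\delta$,
$$
\widehat R_{\rm loo}\le\tfrac12-c\min\{1,\gamma\log(1/\delta)\}.
$$

The hypothesis of Theorem 4.1 also cannot be weakened to a bound on $\mathbb E\beta(S,S')^2$. Let $z$ be uniform on the integers modulo $n$, and let $L(T;z)=\mathbb I\{z+\sum_{\tilde z\in T}\tilde z=0\}$. Then $R\equiv1/n$ and $\mathbb E\beta(S,S')^2\le8/n$, yet $\widehat R_{\rm loo}=1$ with probability $1/n$.

### 4.2 Certifying wide probabilistic networks

Let $\varphi$ be a feature map into a Hilbert space, with $|\varphi|\le1$, and let $|y|\le1$. Let $w_T$ minimize $\sum_{(x,y)\in T}(y-\langle w,\varphi(x)\rangle)^2+\lambda|w|^2$, and put $f_T=\langle w_T,\varphi(\cdot)\rangle$.

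**Theorem 4.5 (Kernel ridge regression).** Let $L(T;z)=\ell(f_T(x),z)$, where $\ell$ takes values in $[0,1]$ and is $1/\theta$-Lipschitz in its first argument. With probability at least $1-\delta$,
$$
|R(S)-\widehat R_{\rm loo}|\le C_\lambda\Big(1+\frac1\theta\Big)\frac{\log^2(n/\delta)}{\sqrt n},
$$
where $C_\lambda$ is a fixed polynomial in $1/\lambda$.

For the network we use the tangent kernel of the mean output,
$$
\Theta_{ij}=\frac{x_i^\top x_j}m\sum_{r=1}^m\Phi\Big(\frac{\mu_r^\top x_i}{\sigma_0}\Big)\Phi\Big(\frac{\mu_r^\top x_j}{\sigma_0}\Big).
$$
With $s_0(x)^2=\mathrm{Var}_{Q_0}f(x)$ and $Y=(y_1,\dots,y_n)^\top$, define
$$
\mathcal C=\frac1n\sum_{i=1}^n\Phi\Big(-\frac{y_i\tilde y_i}{s_0(x_i)}\Big),\qquad \tilde y_i=y_i-\frac{[(\Theta+\lambda I)^{-1}Y]_i}{[(\Theta+\lambda I)^{-1}]_{ii}} . \tag{2}
$$

**Theorem 4.6 (A tight certificate for PAC-Bayesian learning).** Let $m\ge n^4$. With probability at least $1-\delta$, every stationary point $h$ of (1) with $\mathcal B(h)\le\mathcal B(0)$ satisfies
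$$
|R_{\mathcal D}(Q_h)-\mathcal C|\le C_{\lambda,\sigma_0}\frac{\log^2(n/\delta)}{\sqrt n}.
$$

This covers the global minimizers and every limit point of gradient flow started at the prior. There is no assumption on the input dimension, the label noise or the least eigenvalue of $\Theta$.

**Remark.** The KL certificate can miss by a constant in this regime. Take $n/k$ equally likely orthonormal features, all labeled $1$, with $\lambda=1$. Let the prior be $\mathcal N(0,k^{-2}I)$ and the posterior $\mathcal N(w_S,k^{-2}I)$.

Every observed feature gets weight at least $1/2$. So for fixed $k$, with probability tending to one, the Gibbs risk is at most $e^{-k}+\Phi(-k/2)+o(1)$ while $\mathrm{KL}/n\ge k/16$. The PAC-Bayes-kl certificate is never below $1-e^{-\mathrm{KL}/n}$, so for large $k$ it is near one although the risk is near zero. Uniform stability also fails, since one example moves a prediction from $0$ to $1/2$. Theorem 4.5 still applies.

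### 4.3 Beyond the kernel regime

The next lemma gives a convenient way to check the hypothesis of Theorem 4.1.

**Lemma 4.7.** Suppose the following hold for an i.i.d. sample $T$ and independent points $z,\tilde z\sim\mathcal D$.

- **(D)** For $|T|\in\{n-1,n\}$, almost surely $\sum_j\big(L(T;z)-L(T^{-j};z)\big)^2\le B^2$.
- **(I)** For $|T|=n-2$, with probability at least $1-\delta/(4n^4)$, we have $\mathbb E_{\tilde z}\big(L(T+\tilde z;z)-L(T;z)\big)^2\le B^2/n$.

Then with probability at least $1-\delta$,
$$
|R(S)-\widehat R_{\rm loo}|\le C\Big(B+\sqrt{\log(n/\delta)}\Big)\frac{\log(2/\delta)}{\sqrt n}.
$$

Now let $T\mapsto a_T$ be any training algorithm whose outputs $a_T(x)$ lie in a convex Euclidean set of diameter at most one. We average over its internal randomness and over the order of the data. For example, $a_T(x)$ may be the probability that a deep probabilistic network trained on $T$ predicts $+1$.

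Form a bag by keeping each point of $S$ independently with probability $q\in(0,1)$, and define the ensemble $F_S=\mathbb E\,a_{\rm bag}$. Then $F_{S^{-i}}(x_i)$ is the average over the bags that omit $i$. Thus $\widehat R_{\rm loo}$ is the out-of-bag error, and it requires no retraining.

**Theorem 4.8 (Ensembles of arbitrary networks).** Let $L(T;z)=\ell(F_T(x),z)$, with $\ell$ as in Theorem 4.5. With probability at least $1-\delta$,
$$
|R(S)-\widehat R_{\rm loo}|\le C\Big(1+\frac1\theta\sqrt{\frac q{1-q}}\Big)\frac{\log^2(n/\delta)}{\sqrt n}.
$$

For a binary vote, take $\ell$ to be the ramp loss of the margin $y(2F_S(x)-1)$. The error of the majority vote is then at most the fraction of out-of-bag margins below $\theta$, plus a term of the above order. There is no factor 2 or 4 in front of that fraction.

Condition (D) for bagging is essentially the result of Soloff et al. (2024). The new step is (I), which we derive from deletion bounds of all orders.

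**Theorem 4.9 (Nearest neighbors).** Let the inputs lie in any metric space, and break distance ties by independent uniform keys attached to the examples. Suppose $L(T;z)$ depends on $T$ only through the $k\le n-2$ nearest neighbors of $x$. With probability at least $1-\delta$,
$$
|R(S)-\widehat R_{\rm loo}|\le C\sqrt{\frac{k+\log(n/\delta)}n}\,\log\frac2\delta .
$$

## 5 Selecting Hyperparameters without Training

Like the score of Huang et al. (2022), formula (2) needs one kernel matrix and no network training. A union bound in Theorem 4.6 gives it a guarantee in terms of test error.

**Corollary 5.1.** Fix $M$ settings of $(\lambda,\sigma_0)$, and let $C_*$ be the largest of their constants in Theorem 4.6. Put $\eta=C_*\log^2(nM/\delta)/\sqrt n$, and select the setting with the smallest $\mathcal C$. With probability at least $1-\delta$, its risk is within $\eta$ of its certificate and within $2\eta$ of the best risk among the $M$ settings.

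## 6 Discussion

We showed that average stability gives the same optimal leave-one-out tails as uniform stability. As a result, wide probabilistic networks and bagged ensembles of arbitrary networks can be trained, tuned and certified on one sample, with the accuracy of a test set up to logarithmic factors.

The results concern rates. The constants are not optimized, the logarithmic powers in the applications may be improvable, and we report no experiments. Theorem 4.8 treats the exact average over bags, so a finite ensemble adds Monte Carlo error. It remains open which single feature-learning networks are stable on average.

## A Preliminary Lemmas

**Lemma A.1 (Donsker–Varadhan).** $\mathbb E_\nu X\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^X$.

**Lemma A.2 (Energy inequality).** Let $X_l\ge0$ be adapted to a filtration $(\mathcal F_l)$, with $\mathbb E[\sum_{l\ge k}X_l\mid\mathcal F_k]\le K$ for all $k$. Then $\mathbb E\exp(\sum_lX_l/(2K))\le2$.

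*Proof.* We have $(\sum_lX_l)^r\le r!\sum_{l_1\le\dots\le l_r}X_{l_1}\cdots X_{l_r}$. Conditioning successively, starting with the last sum, bounds the expectation by $r!K^r$. Now sum the exponential series. ∎

**Lemma A.3 (Matrix Chernoff; Tropp, 2012).** Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le1/\tau$ and $\sum_i\mathbb EX_i=I$. Then $\mathbb P(\lambda_{\min}(\sum_iX_i)\le1/2)\le de^{-\tau/8}$.

**Lemma A.4 (Chernoff).** For independent $X_i\in[0,1]$, $\mathbb P(\sum_iX_i\ge2\sum_i\mathbb EX_i+t)\le e^{-t}$.

**Lemma A.5 (Berry–Esseen).** Let $X_i$ be independent and centered, with total variance $s^2>0$. Then $\sup_t|\mathbb P(\sum_iX_i\le t)-\Phi(t/s)|\le Cs^{-3}\sum_i\mathbb E|X_i|^3$.

## B Missing Proofs of Section 4.1

### Proof of Lemma 4.3

Extend every function on the cube multilinearly to $[-1,1]^n$. Setting a coordinate to zero then averages it under $\mu$.

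Let $\varepsilon\sim\nu$, and let $U_1,\dots,U_n$ be uniform on $[0,1]$, independent of each other and of $\varepsilon$. Define
$$
O_t=\{k:U_k>t\},\qquad \varepsilon^t_k=\varepsilon_k\,\mathbb I\{k\in O_t\}.
$$
The set $O_t$ of revealed coordinates grows as $t$ decreases from $1$ to $0$. Unmarked expectations are over $(\varepsilon,U)$.

**Step 1: entropy bounds.** For $O\subseteq\{1,\dots,n\}$ let $a_i(O)=\mathbb E_\nu[\varepsilon_i\mid\varepsilon_{O\setminus\{i\}}]$. Define
$$
a^t_i=a_i(O_t),\qquad d^t_{ij}=a_i(O_t\cup\{j\})-a_i(O_t\setminus\{j\}),
$$
$$
I(t)=\mathbb E|a^t|^2,\qquad J(t)=\mathbb E\|d^t\|_F^2 .
$$
A sign with mean $a$ has divergence at least $a^2/2$ from a uniform sign. Apply the chain rule for $H$ in order of decreasing $U_i$, and average over $U$. Given $U_i=t$, the coordinates preceding $i$ form $O_t\setminus\{i\}$. Therefore $H\ge\frac12\int_0^1I(t)\,dt$.

Each coordinate lies in $O_t$ independently with probability $1-t$. Differentiating in $t$ and using orthogonality of conditional expectations gives
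$$
-I'(t)=\sum_{i\ne j}\mathbb E\big[a_i(O_t\cup\{j\})^2-a_i(O_t\setminus\{j\})^2\big]=J(t).
$$
In particular $I$ is nonincreasing. With an integration by parts, we obtain
$$
|\mathbb E_\nu\varepsilon|^2=I(1)\le\int_0^1I(t)\,dt\le2H,\qquad\int_0^1tJ(t)\,dt\le2H. \tag{3}
$$

**Step 2: interpolation.** Put $M_t=A(\varepsilon^t)$ for $t\le1$ and $M_t=0$ for $t>1$. Let $G(t)=\mathbb E[\varepsilon^\top M_t\varepsilon]$. Multilinearity gives $\mathbb E_Uu_i(\varepsilon^t)=u_i((1-t)\varepsilon)$, and the same holds for $A$. Hence, for $0<t<1$,
$$
-\frac d{dt}\,\mathbb E\sum_i\varepsilon_iu_i(\varepsilon^t)=G(t).
$$
Since $G$ vanishes beyond $1$, we have $\int_0^1G(2t)\,dt=\frac12\int_0^1G(t)\,dt$. Writing $D_t=M_t-M_{2t}$, it follows that
$$
\mathbb E_\nu\sum_i\varepsilon_iu_i=\langle\mathbb E_\mu u,\mathbb E_\nu\varepsilon\rangle+2\int_0^1\mathbb E[\varepsilon^\top D_t\varepsilon]\,dt. \tag{4}
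$$

**Step 3: one scale.** Fix $t$ and drop it from the notation. The matrix $A$ has zero diagonal, and $A_{ij}$ depends on neither $\varepsilon_i$ nor $\varepsilon_j$. So $D$ has zero diagonal, and $D_{ij}$ is a function of $U$ and $\varepsilon_{O\setminus\{i,j\}}$. For $i\ne j$, conditioning twice gives
$$
\begin{aligned}
\mathbb E[D_{ij}\varepsilon_i\varepsilon_j]&=\mathbb E\big[D_{ij}\,\varepsilon_j\,a_i(O\cup\{j\})\big]\\
&=\mathbb E[D_{ij}\,\varepsilon_j\,d_{ij}]+\mathbb E\big[D_{ij}\,a_i(O\setminus\{j\})\,a_j(O\setminus\{i\})\big].
\end{aligned}
$$
We have $a_i(O\setminus\{j\})=a_i-\mathbb I\{j\in O\}\,d_{ij}$, and all conditional means lie in $[-1,1]$. The last product of means therefore differs from $a_ia_j$ by at most $|d_{ij}|+|d_{ji}|$. Summing over $i,j$ and applying Cauchy–Schwarz,
$$
\mathbb E[\varepsilon^\top D_t\varepsilon]\le\mathbb E\Big[\|D_t\|_F\big(|a^t|^2+3\|d^t\|_F\big)\Big]. \tag{5}
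$$

**Step 4: summing the scales.** Write $A=A'+A''$, where $A'$ is the radial projection of $A$ onto the Frobenius ball of radius $b$ at each point of the cube. Split $M_t$ and $D_t$ accordingly, and use $\|D_t\|_F\le\|D'_t\|_F+\|D''_t\|_F$ on the right of (5).

Since $|a^t|^2+3\|d^t\|_F\le7n$, the part $D''_t$ contributes at most
$$
14n\,\|d\nu/d\mu\|_\infty\,\mathbb E_\mu(\|A\|_F-b)_+ . \tag{6}
$$

For $D_t'$, fix $s\in(1/2,1]$ and set $t_l=s2^{-l}$ for $l\ge0$. When $\varepsilon$ is drawn from $\mu$, the sequence $M'_{t_l}$ is a martingale for $\mathcal F_l=\sigma(U,\varepsilon^{t_l})$, bounded by $b$. Its initial value is $D'_{t_0}$ and its increments are $D'_{t_l}$, $l\ge1$. Thus
$$
\mathbb E_\mu\Big[\sum_{l\ge k}\|D'_{t_l}\|_F^2\,\Big|\,\mathcal F_k\Big]\le4b^2+b^2 .
$$
The joint laws of $(\varepsilon,U)$ under $\nu$ and $\mu$ have divergence $H$. Lemmas A.2 and A.1 therefore give $\mathbb E\sum_l\|D'_{t_l}\|_F^2\le10b^2(H+\log2)$. Integrating against $ds/s$ over $(1/2,1]$,
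$$
\int_0^1\mathbb E\|D'_t\|_F^2\,\frac{dt}t\le7b^2(H+1).
$$
By $\|D'_t\|_F\le2b$, Cauchy–Schwarz and (3),
$$
\int_0^1\mathbb E\Big[\|D'_t\|_F\big(|a^t|^2+3\|d^t\|_F\big)\Big]dt\le4bH+3\sqrt{7b^2(H+1)}\sqrt{2H}\le15.5\,b(H+1).
$$
Insert this and (6) into (4), and bound the first term of (4) by (3). ∎

### Proof of Theorem 4.2

Take independent copies $Z^+,Z^-$ and independent uniform signs $\varepsilon$. Realize $Z_i=Z_i^{\varepsilon_i}$ and $Z_i'=Z_i^{-\varepsilon_i}$. Given $(Z^+,Z^-)$, define
$$
u_i(\varepsilon)=\varepsilon_i\big(g_i(Z)-g_i(Z^{(i)})\big).
$$
Flipping $\varepsilon_i$ changes the sign of both factors, so $u_i$ does not depend on $\varepsilon_i$. Also $|u|\le\sqrt n$ and $\|A\|_F=V/2$. The sum $W=\sum_i(g_i-\mathbb E_ig_i)(Z)$ equals $\mathbb E[\sum_i\varepsilon_iu_i\mid Z]$.

Let $\tau$ be the bound in the theorem. Suppose that $E=\{W>\tau\}$ has probability $\pi>\delta$, and put $\pi_*=\mathbb P(E\mid Z^+,Z^-)$. Whenever $\pi_*>0$, apply Lemma 4.3 with $b=v/2$ and $\nu=\mu(\cdot\mid E)$. Here $H=\log(1/\pi_*)$ and $\|d\nu/d\mu\|_\infty=1/\pi_*$. Multiplying by $\pi_*$ and averaging,
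$$
\tau\pi<\mathbb E[W\,\mathbb I_E]\le\mathbb E\big[\pi_*\Psi(\log(1/\pi_*))\big]+14n\,\mathbb E(V-v)_+,
$$
where $\Psi(H)=\sqrt{2nH}+16v(H+1)$.

The function $r\mapsto\Psi(\log r)$ is concave and increasing on $[1,\infty)$. Under the probability measure with density $\pi_*/\pi$, the mean of $1/\pi_*$ is at most $1/\pi$. By Jensen's inequality, the first term on the right is at most $\pi\Psi(\log(1/\pi))$. Dividing by $\pi>\delta$ gives $\tau<\tau$, a contradiction. ∎

### Proof of Theorem 4.1

Take $g_i=L(S^{-i};z_i)$, so that $\mathbb E_ig_i=R(S^{-i})$. The mixed difference for the pair $(i,j)$ is a signed sum of the four increments in Definition 3.1. Hence $V\le2n\beta(S,S')$. Also $V\le2n$ always.

With $v=2n\beta$ this gives $\mathbb E(V-v)_+\le2\delta/n$. Apply Theorem 4.2 to $g_i$ and to $1-g_i$, each at level $\delta/2$, and divide by $n$. ∎

### Proof of Proposition 4.4

Let $p_g$ be the probability that a sum of $n$ uniform signs is at least $n/2+g$. Ratios of consecutive binomial probabilities give $p_g\ge ce^{-Cg}p_0$ for $0\le g\le n/4$. Let $z$ be uniform on $\{\pm1\}^N$, where $N=\lfloor1/p_0\rfloor$.

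For a sample $T$, let $k(T)$ be a coordinate with the largest sum, and let $\Delta(T)$ be its lead over the second largest. Define
$$
L(T;z)=\tfrac12-\tfrac12\,z_{k(T)}\min\{1,\gamma\Delta(T)\}.
$$
Then $R\equiv1/2$. Adding a point changes the lead by at most $2$, and if the leader changes, the old and new leads sum to at most $2$. So $L$ is uniformly $\gamma$-stable.

With probability $Np_g(1-p_0)^{N-1}\ge c'e^{-Cg}$, one coordinate of $S$ has sum at least $n/2+g$ and all others have sum below $n/2$. For $g\ge8$, that coordinate also leads in every $S^{-i}$. On this event,
$$
\tfrac12-\widehat R_{\rm loo}\ge\tfrac14\min\{1,\gamma g\}-\gamma\ge\tfrac18\min\{1,\gamma g\}.
$$
Take $g$ to be a small constant multiple of $\log(1/\delta)$. ∎

## C Missing Proofs of Section 4.2

### Proof of Theorem 4.5

Index the $2n$ points of $S$ and $S'$ by $a,b$, and write $i'$ for the index of $z_i'$. Define
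$$
\Sigma_S=\sum_{i=1}^n\varphi_i\varphi_i^\top,\qquad\Sigma=\sum_a\varphi_a\varphi_a^\top,\qquad M=\Sigma_S+\lambda I .
$$

**Step 1: comparing the two samples.** Condition on the unordered pairs $\{z_i,z_i'\}$, so that $\Sigma_S$ has mean $\Sigma/2$. Let $\tau=\lceil8\log(2n^3/\delta)\rceil$.

Work on the span of the $2n$ features. Conjugate the $n$ terms of $\Sigma_S$, together with $\tau$ copies of $I$, by $(\Sigma/2+\tau I)^{-1/2}$. Lemma A.3 shows that $\Sigma_S+\tau I\succeq\frac12(\Sigma/2+\tau I)$ with probability at least $1-\delta/n^2$. On this event,
$$
\Sigma\preceq KM,\qquad K=4+2\tau/\lambda .
$$
Put $G_{ab}=\varphi_a^\top M^{-1}\varphi_b$ and $r_a=y_a-f_S(x_a)$. Since $w_S^\top Mw_S\le n$,
$$
|G_{ab}|\le\frac1\lambda,\qquad\sum_bG_{ab}^2\le\frac K\lambda,\qquad\sum_ar_a^2\le4n+2Kn\le3Kn. \tag{7}
$$

**Step 2: bounding the influences.** Fix $i\ne j$, $a\in\{i,i'\}$ and $b\in\{j,j'\}$. Let $T=S^{-ij}$, and let $\bar G,\bar r$ be the analogues of $G,r$ for training on $T$. The rank-one update formula gives
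$$
|f_{T+z_b}(x_a)-f_T(x_a)|=\frac{|\bar G_{ab}\,\bar r_b|}{1+\bar G_{bb}}\le|\bar G_{ab}\,\bar r_b| .
$$
Let $P=\{i,j\}$ and $N=(I-G_{PP})^{-1}=I+\bar G_{PP}$. By the Woodbury identity,
$$
\bar G_{ab}=G_{ab}+G_{aP}NG_{Pb},\qquad\bar r_b=r_b+G_{bP}Nr_P .
$$
Put $\Lambda=1+2/\lambda$. Then $\|N\|\le\Lambda$ and $|N_{ij}|=|G_{ij}|\det N\le\Lambda^2|G_{ij}|$.

Let $\Gamma_{ij}$ be the largest absolute entry of $G$ between $\{i,i'\}$ and $\{j,j'\}$. Every term in the expansion of $\bar G_{ab}$ contains such an entry, either directly or through $N_{ij}$. Hence
$$
|\bar G_{ab}|\le5\Lambda^4\Gamma_{ij},\qquad|\bar r_b|\le\Lambda^2(|r_b|+|r_i|+|r_j|).
$$
By (7), every row and column of $(\Gamma_{ij}^2)$ sums to at most $2K/\lambda$. Therefore
$$
n^2\theta^2\beta(S,S')^2\le C\Lambda^{12}\sum_{i\ne j}\Gamma_{ij}^2\,(r_i^2+r_j^2+r_{j'}^2)\le C\Lambda^{13}K^2n .
$$
So Theorem 4.1 applies with $\beta=C\Lambda^8\log(n/\delta)/(\theta\sqrt n)$.

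**Step 3: restoring the deleted point.** For every $x$,
$$
f_S(x)-f_{S^{-i}}(x)=\varphi(x)^\top M^{-1}\varphi_i\,\frac{r_i}{1-G_{ii}} .
$$
Here $(1-G_{ii})^{-1}\le\Lambda$, $\sum_{i=1}^nr_i^2\le n$, and $\sum_{i=1}^n(\varphi(x)^\top M^{-1}\varphi_i)^2\le1/\lambda$. By Cauchy–Schwarz,
$$
\Big|R(S)-\frac1n\sum_iR(S^{-i})\Big|\le\frac\Lambda{\theta\sqrt{\lambda n}} .\qquad∎
$$

### Proof of Theorem 4.6

Constants in this proof depend on $\lambda$ and $\sigma_0$, and we may assume that $n$ exceeds such a constant. Let $\bar f_h(x)$ and $s_h(x)^2$ be the mean and variance of $f(x)$ under $Q_h$.

**Step 1: smoothness.** For standard normal $g$, the function $t\mapsto\mathbb E(t+\sigma_0g)_+$ has derivative $\Phi(t/\sigma_0)$ and second derivative in $[0,1/\sigma_0]$. Thus $\varphi(x)=\nabla_h\bar f_h(x)|_{h=0}$ has norm at most one and Gram matrix $\Theta$. The Hessian of $\bar f_h(x)$ is block diagonal, with norm at most $1/(\sigma_0\sqrt m)$.

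The function $t\mapsto\mathrm{Var}\,(t+\sigma_0g)_+$ has derivative $2\,\mathrm{Cov}\big((t+\sigma_0g)_+,\mathbb I\{t+\sigma_0g>0\}\big)\in[0,\sigma_0]$. It exceeds $\sigma_0^2/3$ at $t=0$ and never exceeds $\sigma_0^2$. By symmetry of the initialization, at least half the neurons have $\mu_r^\top x\ge0$, and the initial mean outputs cancel. So
$$
\bar f_0=0,\qquad\sigma_0^2/6\le s_0(x)^2\le\sigma_0^2,\qquad|\nabla_hs_h(x)^2|\le\sigma_0/\sqrt m .
$$

**Step 2: stationary points are close to the ridge solution.** With $r_i=y_i-\bar f_h(x_i)$,
$$
n\mathcal B(h)=\sum_ir_i^2+\sum_is_h(x_i)^2+\lambda|h|^2 .
$$
The condition $\mathcal B(h)\le\mathcal B(0)$ gives $|h|^2+\sum_ir_i^2\le Cn$. The Taylor remainder $e(x)=\bar f_h(x)-\langle h,\varphi(x)\rangle$ therefore satisfies $|e(x)|\le Cn/\sqrt m$.

With $M$ as in the previous proof, stationarity reads
$$
Mh=\sum_i\big(y_i-e(x_i)\big)\varphi_i+\zeta,\qquad\zeta=\sum_ir_i\big(\nabla\bar f_h(x_i)-\varphi_i\big)-\frac12\sum_i\nabla s_h(x_i)^2 .
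$$
Step 1 gives $|\zeta|\le Cn^{3/2}/\sqrt m$. Also $|M^{-1}\sum_ie(x_i)\varphi_i|^2\le\lambda^{-1}\sum_ie(x_i)^2$. Hence $|h-w_S|\le Cn^{3/2}/\sqrt m\le C/\sqrt n$.

**Step 3: the Gibbs risk.** Uniformly in $x$, both $|\bar f_h(x)-f_S(x)|$ and $|s_h(x)-s_0(x)|$ are at most $C/\sqrt n$. We also have $|\Phi(t/s)-\Phi(t/s')|\le|\log(s/s')|$ for all $t$. Lemma A.5, applied to the $m$ neurons, now gives
$$
\Big|\mathbb P_{Q_h}(yf(x)\le0)-\Phi\Big(-\frac{yf_S(x)}{s_0(x)}\Big)\Big|\le\frac C{\sqrt n}\quad\text{for all }(x,y).
$$
The loss $\ell(t,z)=\Phi(-yt/s_0(x))$ is $1/\sigma_0$-Lipschitz. The leave-one-out identity for ridge regression gives $\tilde y_i=f_{S^{-i}}(x_i)$, so $\mathcal C=\widehat R_{\rm loo}$ for this loss. Theorem 4.5 completes the proof. ∎

## D Missing Proofs of Section 4.3

### Proof of Lemma 4.7

Fix $i$ and $z\in\{z_i,z_i'\}$. By (D), the terms of Definition 3.1 with $\tilde z=z_j$ sum over $j$ to at most $B^2$.

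Given $(S,z_i')$, the terms with $\tilde z=z_j'$ are independent over $j\ne i$ and lie in $[0,1]$. By (I) and a union bound, outside an event of probability $\delta/(2n^2)$ their conditional means are at most $B^2/n$ for all $i,j,z$.

Apply Lemma A.4 with $t=\log(4n^3/\delta)$, and take a union bound over the $2n$ choices of $(i,z)$. With probability at least $1-\delta/n^2$,
$$
\beta(S,S')^2\le2(3B^2+t)/n .
$$
Theorem 4.1 now applies. Finally, (D) and Cauchy–Schwarz give $|R(S)-\frac1n\sum_iR(S^{-i})|\le B/\sqrt n$. ∎

### Proof of Theorem 4.8

Fix the test input $x$. Write $F(T)=F_T(x)$ and $\kappa=q/(1-q)$. Points of a sample are distinguished by their indices. For $A\subseteq T$ define
$$
D_AF(T)=\sum_{A'\subseteq A}(-1)^{|A'|}F(T\setminus A').
$$

**Step 1: deletions of all orders.** Let $s_a$ be the indicator that point $a$ is in the bag. Deleting $a$ amounts to weighting by $(1-s_a)/(1-q)$. Therefore
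$$
D_AF(T)=\mathbb E\Big[a_{\rm bag}(x)\prod_{a\in A}\frac{s_a-q}{1-q}\Big].
$$
The products in this formula are orthogonal, with squared norm $\kappa^{|A|}$, and they are centered when $A\ne\emptyset$. The output has variance at most one. Bessel's inequality gives, for every finite $T$ and $r\ge1$,
$$
\sum_{|A|=r}|D_AF(T)|^2\le\kappa^r. \tag{8}
$$
The case $r=1$ proves (D) for any $B^2\ge\kappa/\theta^2$.

**Step 2: a deterministic moment bound.** Define
$$
Z_k(T)=\sum_{(a_1,\dots,a_k)}\ \prod_{l=1}^k\big|F((T\setminus P)+a_l)-F(T\setminus P)\big|^2 ,
$$
where the sum is over ordered tuples of distinct points of $T$, and $P=\{a_1,\dots,a_k\}$. Let $Z_k^*=\sup_TZ_k(T)$, with $Z_0^*=1$. We claim that $Z_k^*\le(8\kappa p^2)^k$ for all integers $1\le k\le p$.

By inclusion–exclusion,
$$
F((T\setminus P)+a_1)-F(T\setminus P)=\sum_{J\subseteq\{2,\dots,k\}}(-1)^{|J|}D_{A_J}F(T),\qquad A_J=\{a_1\}\cup\{a_l:l\in J\}.
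$$
Since $\sum_Jp^{-|J|}\le e$, Cauchy–Schwarz bounds the first factor of the product by $e\sum_Jp^{|J|}|D_{A_J}F(T)|^2$.

For each $J$, bound the factors with $l\in J$ by one. With the points of $A_J$ fixed, the sum over the remaining points is exactly $Z_{k-1-|J|}(T\setminus A_J)$. Summing over the ordered points of $A_J$ by (8),
$$
Z_k^*\le e\sum_{r=0}^{k-1}\binom{k-1}r\,p^r\,(r+1)!\,\kappa^{r+1}Z^*_{k-1-r}\le e\sum_{r=0}^{k-1}(r+1)(\kappa p^2)^{r+1}Z^*_{k-1-r}.
$$
The claim follows by induction, because $e\sum_{r\ge0}(r+1)8^{-(r+1)}=8e/49<1$.

**Step 3: insertions.** For an i.i.d. sample $T$ of size $n-2$, put $\psi(T)=\mathbb E_{\tilde z}|F(T+\tilde z)-F(T)|^2$. Write $\psi(T)^p$ as an expectation over $p$ independent new points. The resulting $n-2+p$ points are exchangeable, so
$$
\mathbb E\,\psi(T)^p\le\frac{Z_p^*}{(n-1)\,n\cdots(n-2+p)}\le\Big(\frac{8\kappa p^2}{n-1}\Big)^p .
$$
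By Markov's inequality, $\psi(T)\le8e\kappa p^2/(n-1)$ with probability at least $1-e^{-p}$, for every fixed $x$.

Take $p=\lceil\log(4n^4/\delta)\rceil$. Then (D) and (I) both hold with $B=C\sqrt\kappa\,\log(n/\delta)/\theta$, and Lemma 4.7 gives the theorem. ∎

### Proof of Theorem 4.9

Deleting a point other than the $k$ nearest neighbors leaves the loss unchanged. So (D) holds for any $B^2\ge k$.

Fix $x$ and order the examples by distance to $x$, then by key. A new point changes the loss only if it precedes the $k$-th neighbor in $T$. Since ties have probability zero, the $\mathcal D$-mass of such points is distributed as the $k$-th smallest of $n-2$ uniform variables.

For $2k/(n-2)\le s\le1$, this mass exceeds $s$ with probability $\mathbb P(\mathrm{Bin}(n-2,s)<k)\le e^{-(n-2)s/8}$, by Lemma A.3 with $d=1$. Thus (I) holds with $B^2=C(k+\log(n/\delta))$, and Lemma 4.7 applies. ∎
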